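# The Sample Complexity of Interpolating between Ex-Ante Fairness and Welfare

Claude

*Autonomous unpublished manuscript*

## Abstract

In fair-to-welfare interpolation, we can sample from a fair lottery and call a $\lambda$-approximate welfare maximizer. The goal is to maximize expected welfare within total variation distance $\alpha$ of the fair lottery. Høgsgaard, Karras, Ma, Rathi and Schwiegelshohn obtained a $\lambda(1-\varepsilon)$-approximation with $\tilde O(1/\varepsilon^2)$ samples in expectation.

We determine the number of samples that black-box algorithms need for this guarantee, up to absolute constants, for all $\alpha$, $\lambda$ and $\varepsilon$. Let $\eta=\varepsilon+(1-\varepsilon)(1-\lambda)(1-\alpha)$. If $\eta>0$, the optimal expected number of calls to the two mechanisms is $\Theta(1+\alpha(1-\alpha)/\eta)$. In particular, $O(1/\varepsilon)$ expected samples always suffice. For a known $\lambda<1$, the factor $1-\varepsilon$ can be removed with $O(1+\alpha/(1-\lambda))$ expected samples. If the number of samples must be bounded in every run, the optimal bound is $\Theta(\alpha(1-\alpha)/\eta^2)$ for $0<\eta\le\alpha(1-\alpha)/2$, and one sample suffices exactly when $\eta\ge\alpha(1-\alpha)$. We also give matching bounds between these two ranges. For $\eta=0$, no algorithm exists.

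## 1 Introduction

Lotteries are a standard way to treat people fairly when resources cannot be divided. Randomized round-robin and sortition are familiar examples. Such mechanisms are easy to run, but they may produce allocations of low welfare, and their distributions are usually too large to write down. A planner who wants to improve such a mechanism may have no way to examine it other than running it repeatedly.

Høgsgaard et al. [HKM+23] formalized this situation as *fair-to-welfare interpolation* (FWI). The output must be *$\alpha$-fair*, meaning that its distribution is within total variation distance $\alpha$ of that of the fair mechanism, called the *fair prior*. Their main theorem [HKM+23, Theorem 3.1] says that the algorithm $\varepsilon$-Mix is $\alpha$-fair and obtains a $\lambda(1-\varepsilon)$ fraction of the best $\alpha$-fair welfare. The sample bound is stated as $O(1/\varepsilon^2)$. More precisely, with probability $1-\alpha$ the algorithm draws $\lceil 8\log(2/\varepsilon)/((1-\alpha)\varepsilon^2)\rceil$ samples. Their second algorithm, Simple-Mix, uses at most one sample and has factor $\min\{\lambda,\alpha\lambda+(1-\alpha)^2\}$.

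Each sample costs a full run of the fair mechanism. We ask how many runs are necessary, and whether the loss of $1-\varepsilon$ can be avoided.

### Our Contribution:

We answer both questions for *black-box* algorithms, which obtain solutions only from the two given mechanisms. For $\alpha\in(0,1)$, $\lambda\in(0,1]$ and $\varepsilon\in[0,1)$, put

$$\sigma^2=\alpha(1-\alpha),\qquad \eta=\varepsilon+(1-\varepsilon)(1-\lambda)(1-\alpha).$$

When $\eta>0$, let $\kappa=\sigma^2/\eta$ and $\gamma=1-1/\kappa$, and define

$$\Phi=\begin{cases}1&\text{if }\kappa\le1,\\[2pt] 1+\dfrac{\gamma}{1-\alpha}+\sqrt{\dfrac\gamma\alpha}+\dfrac{\gamma}{\alpha\ln(1/\gamma)}&\text{if }1<\kappa<2,\\[8pt] \sigma^2/\eta^2&\text{if }\kappa\ge2.\end{cases}$$

The following results concern exact $\alpha$-fairness and the factor $\lambda(1-\varepsilon)$, for every fair prior and every non-negative welfare function. All hidden constants are absolute.

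- For $\eta>0$, $O(1+\kappa)$ samples suffice in expectation (Theorems 3.1 and 4.1). Since $\kappa\le 1/(4\varepsilon)$, this is a quadratic improvement over $\varepsilon$-Mix. Since also $\kappa\le\alpha/(1-\lambda)$, we may take $\varepsilon=0$ whenever $\lambda<1$ is known.
- For $\eta>0$, a fixed budget of $O(\Phi)$ samples suffices (Theorem 4.1).
- Every black-box algorithm needs $\Omega(1+\kappa)$ expected calls to the mechanisms, and a fixed budget must be $\Omega(\Phi)$. No such algorithm handles $\eta=0$ or guarantees a factor above $\lambda$ (Theorem 5.1).
- The best black-box factor with one sample is exactly $\lambda\min\{1,\frac{1-\alpha+\alpha^2}{\alpha+\lambda(1-\alpha)}\}$. This exceeds the guarantee of Simple-Mix when $1-\alpha<\lambda<1$ (Remark 4.2).

### Additional Related work:

The closest work is [HKM+23], from which we take the model, the description of the optimum, and the idea of reweighting sorted samples. We know of no later improvement of its bounds, and of no earlier sample lower bound for FWI.

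Our adaptive algorithm borrows from sequential Monte Carlo testing, where one observation is ranked against fresh draws. Stopping once the observation has been beaten is due to Besag and Clifford [BC91]. Gandy [Gan09] uses two-sided boundaries to bound the error probability uniformly, at an expected cost that is infinite for a uniformly distributed rank. Boundaries whose confidence level falls as the horizon approaches go back at least to Lai [Lai88]. The coin that ends our comparison rounds is a form of the binomial mixture martingale with stochastic rounding of Fischer and Ramdas [FR24]. We add a multiplicative welfare analysis for arbitrary distributions, and a rounding step that keeps the cost bounded as $\alpha\to0$.

For priors with two values, FWI resembles a Bernoulli factory problem. Our impossibility result for $\eta=0$ is the obstruction of Keane and O'Brien [KO94]. Huber [Hub16] showed that linear Bernoulli factories have expected cost inversely proportional to their slack, which parallels our dependence on $\eta$. Our expected-cost lower bound uses the standard change of measure [KCG16]. The fixed-budget bounds use classical facts about polynomials [Sze75, BE95].

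## 2 Notation and Framework

An instance consists of a finite or countable solution space $\mathcal S$, a welfare function $V:\mathcal S\to\mathbb R_{\ge0}$ with a maximizer $\mathrm{Opt}$, a fair prior $p^f$, and a mechanism $\mathcal M_\lambda$. The mechanism returns a solution $A$ with $V(A)\ge\lambda V(\mathrm{Opt})$. For a distribution $p$, write $V(p)=\sum_ip_iV(i)$. We call $p$ *$\alpha$-fair* if $\mathrm{TV}(p,p^f)\le\alpha$, and we let $p^{\mathrm{Opt}}$ be an $\alpha$-fair distribution of maximum welfare.

A *black-box algorithm* knows $\alpha,\lambda,\varepsilon$. It may draw independent samples from $p^f$, call $\mathcal M_\lambda$, evaluate $V$ on the solutions it receives, and use private randomness. It halts almost surely and outputs a solution it has received. Put $\rho=\lambda(1-\varepsilon)$. The algorithm is *valid* if, on every instance, its output distribution $p$ is $\alpha$-fair and satisfies $V(p)\ge\rho V(p^{\mathrm{Opt}})$. Note that

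$$\eta=\varepsilon\alpha+(1-\rho)(1-\alpha).\tag{1}$$

Since $\mathrm{TV}(p,p^f)=1-\sum_i\min\{p_i,p_i^f\}$, we have the following criterion:

$$p\text{ is }\alpha\text{-fair}\iff\text{some measure of mass }1-\alpha\text{ lies below both }p\text{ and }p^f.\tag{2}$$

Let $Q$ be the non-decreasing quantile function of $V$ under $p^f$, and let $T=\int_\alpha^1Q$. The common measure in (2) has welfare at most $T$, and the rest of $p$ has welfare at most $\alpha V(\mathrm{Opt})$. Both bounds can be attained together, so, as in [HKM+23],

$$V(p^{\mathrm{Opt}})=\alpha V(\mathrm{Opt})+T.\tag{3}$$

**Ranks.** We order samples by a bounded *score* $\psi:\mathcal S\to\mathbb R_{\ge0}$, which is $V$ unless stated otherwise. Each sample $Z$ has an independent uniform *tag* $\tau\in[0,1]$. Among samples of equal score, the one with the smaller tag is lower. The *rank* of $Z$ is

$$U=p^f\{i:\psi(i)<\psi(Z)\}+\tau\, p^f\{i:\psi(i)=\psi(Z)\}.$$

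It is uniform on $[0,1]$. Almost surely, samples are ordered as their ranks are, and $\psi(Z)=Q_\psi(U)$, where $Q_\psi$ is the quantile function of $\psi$. Algorithms can compare samples but do not see ranks.

For samples $Z_1,Z_2,\dots$ with ranks $U_1,U_2,\dots$, define

$$K_m=|\{2\le j\le m:U_j<U_1\}|,\qquad B'_m=|\{j\le m:U_j\le\alpha\}|.$$

**Lemma 2.1.** *The variable $K_m$ is uniform on $\{0,\dots,m-1\}$ and independent of $B_m'\sim\mathrm{Bin}(m,\alpha)$. Almost surely, $U_1\le\alpha$ if and only if $K_m<B'_m$. Given the comparisons of $Z_1$ with $Z_2,\dots,Z_m$, with $K_m=k$, the probability that $U_1\le\alpha$ is $\mathbb P[\mathrm{Bin}(m,\alpha)>k]$.*

*Proof.* By exchangeability, the position of $Z_1$ in the sorted list is uniform and independent of that list. The list determines $B'_m$, and $U_1$ is its $(K_m+1)$-th lowest rank. This proves the first two claims, and the third when we condition on $K_m$ alone. Given $U_1=u$, a sequence of comparisons has probability $u^{k}(1-u)^{m-1-k}$. Hence conditioning on the sequence gives the same law of $U_1$ as conditioning on $K_m=k$. ∎

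Our algorithms remove mass from the prior at a rate $r(u)$ that depends on the rank $u$. The next lemma bounds the welfare that remains.

**Lemma 2.2.** *Let $r:[0,1]\to[0,1]$ satisfy*

$$\int_\beta^1r\le\theta(1-\beta)\quad\text{for all }\beta\in[\alpha,1].\tag{4}$$

*Then $\int_0^1(1-r)Q_\psi\ge(1-\theta)\int_\alpha^1Q_\psi$ for every score $\psi$.*

*Proof.* The left side is at least $\int_\alpha^1(1-r)Q_\psi$. Almost everywhere on $[\alpha,1]$, the function $Q_\psi$ is a non-negative mixture of indicators of intervals $[\beta,1]$ with $\beta\ge\alpha$. Apply (4) to each of them. ∎

## 3 Interpolating with Adaptive Sampling

This section presents Adaptive-Mix. We assume $\kappa>1$, since Section 4 shows that one sample suffices otherwise.

**Theorem 3.1.** *Suppose that $\eta>0$ and $\kappa>1$. On every FWI instance, the output distribution $p$ of Algorithm 1 is $\alpha$-fair and satisfies*

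$$V(p)\ge\lambda(1-\varepsilon)V(p^{\mathrm{Opt}}).$$

*The algorithm can be implemented with at most one call to $\mathcal M_\lambda$, with $O(\sigma^2/\eta)$ samples in expectation, and with $O(\sigma^2/\eta^2)$ samples in every run.*

The algorithm draws a candidate $X=Z_1$ of rank $U=U_1$, and either *keeps* it or *replaces* it by $A$. Ideally, it would replace $X$ exactly when $U\le\alpha$. It compares $X$ with fresh samples until this question is nearly settled, and then replaces $X$ with the conditional probability that $U\le\alpha$. The overall replacement probability is therefore exactly $\alpha$. A preliminary screening step keeps the cost low when $\alpha$ is close to $0$ or $1$.

Let $R=4^L$ be the smallest power of $4$ with $R\ge32\kappa$. Set

$$b=\lceil1/\sigma^2\rceil,\qquad n=\lceil b/R\rceil,\qquad m_i=16^ib,\qquad w_i=2^{i+L}.$$

Since $\sigma^2\le1/4$, we have $1\le b\sigma^2\le5/4$.

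We say that $X$ *passes* if it is the lowest of $Z_1,\dots,Z_n$ in the case $\alpha\le1/2$, or the highest of them in the case $\alpha>1/2$. Otherwise it *fails*. It passes with probability $1/n$. For $n\ge2$, integrating $(1-u)^{n-1}$ or $u^{n-1}$ over $[0,\alpha]$ gives

$$q:=\mathbb P[U\le\alpha\mid X\text{ fails}]=\begin{cases}(n\alpha-1+(1-\alpha)^n)/(n-1)&\text{if }\alpha\le1/2,\\ (n\alpha-\alpha^n)/(n-1)&\text{if }\alpha>1/2.\end{cases}$$

> **Algorithm 1: Adaptive-Mix**
>
> **Input:** An FWI instance and $\varepsilon$, with $\eta>0$ and $\kappa>1$.
>
> **Output:** A solution in $\mathcal S$.
>
> 1. If $\alpha\le1/2$, draw a separate sample $Y$ and set $h=V(Y)/R$. Otherwise set $h=0$. Use the score $\psi=h\lfloor V/h\rfloor$ if $h>0$, and $\psi=V$ if $h=0$.
> 2. Determine whether $X=Z_1$ passes. If it fails, **return** $A$ with probability $q$ and $X$ otherwise.
> 3. For $i=0,\dots,L$:
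>    - Extend the samples to $Z_1,\dots,Z_{m_i}$.
>    - If $i=L$ or $|K_{m_i}-\alpha m_i|>w_i$, draw an independent $B\sim\mathrm{Bin}(m_i,\alpha)$, and **return** $A$ if $K_{m_i}<B$ and $X$ otherwise.

Theorem 3.1 rests on three lemmas, covering fairness, welfare and cost.

**Lemma 3.2.** *Conditionally on Step 1, $X$ is replaced with probability exactly $\alpha$. Consequently, $p$ is $\alpha$-fair.*

**Lemma 3.3.** *We have $V(p)\ge\alpha V(A)+(1-16\alpha/R)\,T$.*

**Lemma 3.4.** *Algorithm 1 can be implemented with at most $52R$ samples in expectation and at most $R^2b+1$ samples in every run.*

*Proof of Theorem 3.1.* Fairness is Lemma 3.2. The sample bounds follow from Lemma 3.4 and $R<128\kappa$.

For welfare, note that $16\alpha/R\le\eta/(2(1-\alpha))$ and $V(\mathrm{Opt})\ge T/(1-\alpha)$. Lemma 3.3 and (3) give

$$V(p)-\rho V(p^{\mathrm{Opt}})\ge\lambda\varepsilon\alpha V(\mathrm{Opt})+(1-\rho)T-\frac{\eta T}{2(1-\alpha)}\ge\frac{T}{1-\alpha}\Big(\eta_0-\frac\eta2\Big),$$

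where $\eta_0=\lambda\varepsilon+(1-\lambda)(1-\alpha)$. Since $\kappa>1$, we have $\varepsilon\le\eta<1-\alpha$, and so $\eta_0\ge\varepsilon$. Also $\eta_0\ge(1-\lambda)(1-\alpha)$. Adding these two bounds gives $2\eta_0\ge\eta$. ∎

*Proof of Lemma 3.2.* Fix the score. Partition the runs into the event that $X$ fails and the events that Step 3 stops with a given sequence of comparisons. On each part, the replacement probability equals the conditional probability that $U\le\alpha$, by the definition of $q$ and Lemma 2.1. Summing over the parts gives $\mathbb P[U\le\alpha]=\alpha$.

The measure $i\mapsto\mathbb P[X=i,\ X\text{ is kept}]$ thus has mass $1-\alpha$. It lies below both $p$ and $p^f$, so (2) applies. ∎

The welfare bound uses the following claim.

**Claim 3.5.** *Fix the score, and let $r(u)=\mathbb P[X\text{ is replaced}\mid U=u]$. Then (4) holds with $\theta=14\alpha/R$.*

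*Proof.* Fix $\beta\in[\alpha,1)$. We bound the contribution of each step to the average of $r$ over $[\beta,1]$.

Step 2 contributes nothing if $n=1$. Otherwise $n-1\le b/R$ and $n\le2b/R$. If $\alpha\le1/2$, the inequality $(1-\alpha)^n\le1-n\alpha+\binom n2\alpha^2$ bounds the contribution by

$$q\le\frac{n\alpha^2}2\le\frac{5\alpha}{4R(1-\alpha)}\le\frac{5\alpha}{2R}.$$

If $\alpha>1/2$, a candidate of rank $u$ fails with probability at most $(n-1)(1-u)$. The contribution is then at most

$$\frac{(n-1)(1-\alpha)}2\le\frac5{8R\alpha}\le\frac{5\alpha}{2R}.$$

Now consider round $i$ of Step 3. Write $m=m_i$, $w=w_i$, $K=K_m$ and $B'=B'_m$. We regard $K$, $B'$ and $B$ as defined whether or not the round is reached, so they are independent by Lemma 2.1. A replacement in round $i$ implies the event

$$E_i=\begin{cases}\{K<B\}\cap\{K<\alpha m-w\ \text{ or }\ B>\alpha m+w\}&\text{if }i<L,\\ \{K<B\}&\text{if }i=L.\end{cases}$$

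This event is preserved when $K$ decreases, and $K\sim\mathrm{Bin}(m-1,u)$ given $U=u$. Hence $\mathbb P[E_i\mid U=u]$ is non-increasing in $u$. Its average over $[\beta,1]$ is therefore at most $\mathbb P[E_i,U>\alpha]/(1-\alpha)$.

Let $D=\max\{|B-\alpha m|,|B'-\alpha m|\}$. For $i<L$, the event $E_i\cap\{U>\alpha\}$ implies $B'\le K<B$ and $D>w$. Since $K$ is uniform and $B,B'$ are exchangeable,

$$\mathbb P[E_i,U>\alpha]\le\frac{\mathbb E[(B-B')_+\mathbf 1_{D>w}]}m\le\frac{\mathbb E[D\mathbf 1_{D>w}]}m\le\frac{2\,\mathbb E(B-\alpha m)^4}{mw^3}.$$

The fourth central moment is $m\sigma^2(1+3(m-2)\sigma^2)$, which is at most $4m^2\sigma^4$ because $m\sigma^2\ge1$. The last display is thus at most $8m\sigma^4/w^3\le10\sigma^22^i/8^L$. These bounds sum to at most $10\sigma^2/R$ over $i<L$.

In the last round $m\sigma^2\ge R^2$, so

$$\mathbb P[E_L,U>\alpha]=\frac{\mathbb E|B-B'|}{2m}\le\frac{\sqrt{2m\sigma^2}}{2m}\le\frac{\sigma^2}R.$$

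After division by $1-\alpha$, Step 3 contributes at most $11\alpha/R$. Adding the contribution of Step 2 proves the claim. ∎

*Proof of Lemma 3.3.* Condition on Step 1 and let $\theta=14\alpha/R$. By Claim 3.5, Lemma 2.2 and $\psi\le V$,

$$\mathbb E[\psi(X)\mathbf 1_{\text{replaced}}]=\int_0^1rQ_\psi\le\int_0^\alpha Q_\psi+\theta\int_\alpha^1Q_\psi\le\int_0^\alpha Q+\theta T.$$

We have $V\le\psi+h$, and replacement has probability $\alpha$. Subtracting from $\mathbb EV(X)=\int_0^1Q$ therefore gives

$$\mathbb E[V(X)\mathbf 1_{\text{kept}}]\ge(1-\theta)T-\alpha h.$$

If $\alpha>1/2$, then $h=0$. Otherwise $\mathbb Eh=V(p^f)/R\le T/((1-\alpha)R)\le2T/R$. Average over Step 1 and add the welfare $\alpha V(A)$ from replacements. ∎

*Proof of Lemma 3.4.* No run needs more than $m_L+1=R^2b+1$ samples.

Round $0$ is reached with probability $1/n$, so its expected cost is at most $b/n\le R$. Round $i+1$ is reached only if $|K_{m_i}-\alpha m_i|\le w_i$. By Lemma 2.1, this has probability at most $3w_i/m_i$. The later rounds thus cost at most $\sum_{i<L}48w_i\le48R$ in expectation.

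It remains to implement Steps 1 and 2 with at most $3R$ expected samples. Note that $R\ge64$.

*Case $\alpha>1/2$.* The position $K_n$ is uniform and independent of the sorted list of the first $n$ samples, so we generate it first. If it indicates failure, we also flip the coin of Step 2. If that coin says to replace, no sample is needed. In all other cases, we draw $n$ samples and let $X$ be the $(K_n+1)$-th lowest. By Lemma 3.2, the expected cost is at most

$$n\big(1/n+1-\alpha\big)\le1+b(1-\alpha)\le 7/2.$$

*Case $\alpha\le1/2$.* We generate the $n$ tags first and then draw $X$. We draw the other $n-1$ samples in increasing order of their tags, stopping as soon as one is lower than $X$.

Fix $Y$, let $F(x)=p^f\{\psi\le x\}$, and condition on $\psi(X)=x$. The number $J$ of tags smaller than that of $X$ is uniform on $\{0,\dots,n-1\}$. Let $\Gamma$ be the number of draws until a score of at most $x$ appears, imagining that the draws continue indefinitely. Then $\Gamma$ is independent of $J$ and has mean $1/F(x)$. If $\Gamma\le J$, we stop after $\Gamma$ draws. Otherwise we use at most $n$ draws, and this happens with probability at most $\mathbb E\Gamma/n$. The expected number of draws is therefore at most $2/F(x)$.

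We now bound $\mathbb E[1/F(\psi(X))\mid Y]$. At most $R+1$ scores lie in $[0,V(Y)]$, and each contributes $p^f\{\psi=x\}/F(x)\le1$. If $\psi(X)>V(Y)$, then $F(\psi(X))\ge U\ge F(V(Y))$. The remaining scores thus contribute at most

$$\int_{F(V(Y))}^1\frac{du}u=\ln\frac1{F(V(Y))}.$$

Since $\psi\le V$, the value $F(V(Y))$ is at least the rank of $Y$ under the score $V$. That rank is uniform, so the logarithm has mean at most $1$. Including $Y$ and $X$, the expected cost is at most $2+2(R+2)\le3R$. ∎

## 4 Mixing with a Fixed Number of Samples

We now minimize the number of samples in the worst run. Our second algorithm, Rank-Mix, draws all its samples at once.

**Theorem 4.1.** *Suppose that $\eta>0$. With weights depending only on $\alpha$ and $\eta$, Algorithm 2 is valid and draws $O(\Phi)$ samples. If $\kappa\le1$, it draws one sample.*

**Remark 4.2.** Theorem 5.1 shows that one sample is insufficient when $\kappa>1$. Since $1-\eta=(1-\varepsilon)(\alpha+\lambda(1-\alpha))$, the best factor with one sample is

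$$\lambda\min\Big\{1,\frac{1-\alpha+\alpha^2}{\alpha+\lambda(1-\alpha)}\Big\}.$$

For $1-\alpha<\lambda<1$, this exceeds the guarantee $\alpha\lambda+(1-\alpha)^2$ of Simple-Mix by $\sigma^2(1-\lambda)(\lambda+\alpha-1)/(\alpha+\lambda(1-\alpha))$.

We describe the weights by a polynomial in Bernstein form,

$$r(u)=\sum_{k=0}^{s-1}r_k\binom{s-1}ku^k(1-u)^{s-1-k}.$$

Call $r$ a *profile of order $s$* if $r\ge0$ on $[0,1]$, every $r_k$ is at most $1$, and $\int_0^1r=\frac1s\sum_kr_k=\alpha$. A profile takes values in $[0,1]$, but its coefficients may be negative. This lets a position in the sorted list be chosen with probability greater than $1/s$, which the weights of $\varepsilon$-Mix do not allow.

> **Algorithm 2: Rank-Mix**
>
> **Input:** An FWI instance and a profile $r$ of order $s$.
>
> **Output:** A solution in $\mathcal S$.
>
> 1. Draw $s$ samples and sort them by welfare, breaking ties by tags.
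> 2. With probability $(1-r_k)/s$ for each $k\in\{0,\dots,s-1\}$, **return** the $(k+1)$-th lowest sample.
> 3. With the remaining probability $\alpha$, **return** the best solution among $A$ and the samples.

The first lemma reduces validity to a condition on the profile. The next two construct profiles.

**Lemma 4.3.** *If a profile satisfies (4) with $\theta=\alpha\min\{1,1/\kappa\}$, then Algorithm 2 is valid.*

**Lemma 4.4.** *For every integer $s\ge1$, some profile of order $s$ satisfies (4) with $\theta=\alpha/\sqrt{1+2(s-1)\sigma^2}$.*

**Lemma 4.5.** *Let $n,d\ge1$ be integers with $8\alpha n9^d\le1$. Some profile of order $n+2d$ satisfies (4) with $\theta=\alpha(1-\alpha nd/8)$.*

*Proof of Theorem 4.1.* If $\kappa\le1$, use $s=1$ and $r\equiv\alpha$. Otherwise, Lemmas 4.3 and 4.4 show that

$$s=1+\lceil(\kappa^2-1)/(2\sigma^2)\rceil$$

samples suffice. For $\kappa\ge2$, this is $O(\sigma^2/\eta^2)$.

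For $1<\kappa<2$, we have $\kappa^2-1\le6\gamma$, and so $s\le2+3\gamma/\alpha+3\gamma/(1-\alpha)$. This is $O(\Phi)$ if $\gamma\le\alpha$ or $\gamma\ge e^{-10}$.

In the remaining case, $\alpha<\gamma<e^{-10}$. Put

$$M=8\gamma/\alpha,\qquad d=\min\{\lceil\sqrt M\rceil,\lfloor\tfrac1{10}\ln(1/\gamma)\rfloor\},\qquad n=\lceil M/d\rceil.$$

Then $1\le d\le M$, so $n\le2M/d$ and $\alpha n\le16\gamma$. Also $9^d\le\gamma^{-1/4}$, which gives $8\alpha n9^d\le128\gamma^{3/4}<1$. Lemma 4.5 yields a profile with $\theta\le\alpha(1-\gamma)=\alpha/\kappa$. Its order is $n+2d=O(\sqrt M+M/\ln(1/\gamma))=O(\Phi)$. ∎

*Proof of Lemma 4.3.* By symmetry among the samples, Step 2 returns the solution $i$ with probability

$$\mathbb E[\mathbf 1_{Z_1=i}(1-r_{K_s})]=\mathbb E[\mathbf 1_{Z_1=i}(1-r(U_1))]\le p^f_i.$$

These probabilities sum to $1-\alpha$, so (2) gives fairness. The same formula and Lemma 2.2 show that Step 2 contributes welfare at least $(1-\theta)T$.

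Let $a=V(A)$. Split $T=T_1+T_2$, where $T_1=\int_\alpha^1\min\{Q,a\}$ and $T_2=\int_\alpha^1(Q-a)_+$. Step 3 contributes at least $\alpha\,\mathbb E\max\{a,V(Z_1)\}\ge\alpha(a+T_2)$. As $\theta\le\alpha$, the output distribution satisfies

$$V(p)\ge\alpha a+(1-\theta)T_1+T_2.$$

By (3), $\rho V(p^{\mathrm{Opt}})\le(1-\varepsilon)\alpha a+\rho T$. Using $a\ge T_1/(1-\alpha)$ and (1), we obtain

$$V(p)-\rho V(p^{\mathrm{Opt}})\ge\varepsilon\alpha a+(1-\rho-\theta)T_1\ge\frac{T_1}{1-\alpha}\big(\eta-\theta(1-\alpha)\big)\ge0.\qquad∎$$

*Proof of Lemma 4.4.* Let $B,B'\sim\mathrm{Bin}(s,\alpha)$ be independent, and put $r_k=\mathbb P[B>k]$. These coefficients lie in $[0,1]$, sum to $\alpha s$, and decrease in $k$. Hence $r$ is a non-increasing profile, and it suffices to check (4) at $\beta=\alpha$. By Lemma 2.1, $\int_\alpha^1r=\mathbb E|B-B'|/(2s)$.

The difference $B-B'$ is the position $S_s$ of a lazy walk that steps by $+1$ and by $-1$ with probability $\sigma^2$ each. For this walk, $\mathbb E|S_{j+1}|-\mathbb E|S_j|=2\sigma^2\mathbb P[S_j=0]$. Fourier inversion gives

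$$\int_\alpha^1r=\frac{\sigma^2}{s}\sum_{j=0}^{s-1}\mathbb P[S_j=0]=\frac{\sigma^2}\pi\int_0^\pi\frac1s\sum_{j=0}^{s-1}\big(1-4\sigma^2\sin^2(t/2)\big)^j\,dt.$$

For $x\in[0,1]$, let $\Sigma=\sum_{j<s}(1-x)^j$. Convexity of $j\mapsto(1-x)^j$ yields

$$\Sigma\le s-\tfrac{s-1}2\big(1-(1-x)^s\big)=s-\tfrac{s-1}2x\Sigma.$$

Thus $\Sigma/s\le1/(1+(s-1)x/2)$, and

$$\int_\alpha^1r\le\frac{\sigma^2}\pi\int_0^\pi\frac{dt}{1+2(s-1)\sigma^2\sin^2(t/2)}=\frac{\sigma^2}{\sqrt{1+2(s-1)\sigma^2}}.\qquad∎$$

*Proof of Lemma 4.5.* The Laguerre polynomials $\sum_k\binom jk(-x)^k/k!$, for $j\ge0$, are orthonormal for the weight $e^{-x}$ on $[0,\infty)$ [Sze75, Section 5.1]. The sum $\Lambda$ of the first $d$ of them therefore satisfies

$$\Lambda(x)=\sum_{k=0}^{d-1}\binom d{k+1}\frac{(-x)^k}{k!},\qquad\int_0^\infty\Lambda(x)^2e^{-x}dx=d.$$

For $0\le x\le1/(2d)$, we have $|\Lambda(x)-d|\le d\sum_{k\ge1}2^{-k}/(k+1)!\le d/2$.

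Let $W(u)=(1-u)^n\Lambda(nu)^2$. Then $W\ge d^2/8$ on $[0,1/(2nd)]$, and this interval contains $[0,\alpha]$. Together with $(1-u)^n\le e^{-nu}$, this gives

$$\frac d{16n}\le\int_0^1W\le\frac dn.$$

Define

$$P=\frac{W}{\int_0^1W},\qquad G(u)=\int_u^1P,\qquad r(u)=\alpha\big(G(u)+(1-u)P(u)\big).$$

The polynomial $r$ is non-negative on $[0,1]$ and has degree at most $n+2d-1$. It satisfies $\int_\beta^1r=\alpha(1-\beta)G(\beta)$, so $\int_0^1r=\alpha$. Since $P\ge nd/8$ on $[0,\alpha]$, we have $G(\beta)\le1-\alpha nd/8$ for $\beta\ge\alpha$. This proves (4).

It remains to bound the Bernstein coefficients. Suppose a polynomial has coefficients $c_k$ in degree $N$, and consider three operations that lead to degree $N+1$:

- Rewriting it in degree $N+1$ takes convex combinations of the $c_k$.
- Multiplying it by $1-u$ gives the coefficients $c_k(N+1-k)/(N+1)$.
- Integrating it over $[u,1]$ gives the coefficients $\sum_{j\ge k}c_j/(N+1)$.

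None of these increases the largest absolute coefficient.

In degree $n+k$, the polynomial $(nu)^k(1-u)^n$ has one nonzero coefficient, namely $n^k/\binom{n+k}k\le k!$. So the coefficients of $W$ in degree $n+2d-2$ are bounded in absolute value by

$$\sum_{k,l}\binom d{k+1}\binom d{l+1}\frac{(k+l)!}{k!\,l!}\le\Big(\sum_k\binom d{k+1}2^k\Big)^2\le\frac{9^d}4.$$

Those of $P$ are then bounded by $4n9^d$, and those of $r$ in degree $n+2d-1$ by $8\alpha n9^d\le1$. ∎

## 5 The Sample Bounds are Tight

We show that both algorithms are optimal up to absolute constants. A single family of instances with three solutions suffices.

**Theorem 5.1.** *Fix $\alpha\in(0,1)$, $\lambda\in(0,1]$ and $\varepsilon\in[0,1)$. The following statements hold for black-box algorithms.*

1. *No $\alpha$-fair algorithm guarantees a factor greater than $\lambda$. If $\eta=0$, no algorithm is valid.*
2. *If $\eta>0$, every valid algorithm makes $\Omega(1+\kappa)$ expected calls to the two mechanisms on some instance. If $\kappa\ge8$, it draws at least $\kappa/32$ samples in expectation on that instance.*
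3. *If $\eta>0$ and a valid algorithm never draws more than $s$ samples, then $s=\Omega(\Phi)$. If $\kappa>1$, then also $s\ge2$.*

Let $\mathcal S=\{z_0,A,\mathrm{Opt}\}$, with welfare values $0$, $1$ and $1/\lambda$. For $\beta\in[0,1]$, the prior puts mass $\beta$ on $z_0$ and $1-\beta$ on $A$. The mechanism returns $A$. Let $f(\beta)$ be the probability that the algorithm outputs $z_0$.

The algorithm never receives $\mathrm{Opt}$, so its welfare is $1-f(\beta)$. By (3), the best $\alpha$-fair welfare is $\alpha/\lambda+1-\max\{\alpha,\beta\}$. Fairness, the welfare guarantee and (1) show that every valid algorithm satisfies

$$(\beta-\alpha)_+\le f(\beta)\le(\beta-\alpha)_++\eta\qquad\text{for all }\beta\in[0,1].\tag{5}$$

Part 3 will follow from the next lemma.

**Lemma 5.2.** *Let $\eta>0$ and $\kappa>1$. If a valid algorithm never draws more than $s$ samples, then*

$$\text{(a) }\ s\ge1+\frac\gamma{1-\alpha},\qquad\text{(b) }\ s\ge\sqrt{\frac\gamma{2\alpha}},\qquad\text{(c) }\ s\ge\frac{\gamma}{1000\,\alpha\ln(500/\gamma)}.$$

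*If $\kappa\ge24$, then also* (d) $s\ge\sigma^2/(768\eta^2)$.

*Proof.* We may assume that exactly $s$ samples are drawn. Summing over their outcomes gives

$$f(\beta)=\sum_{k=0}^sc_k\beta^k(1-\beta)^{s-k},\qquad c_k\ge0.\tag{6}$$

(a) By (5) and (6), $\eta\ge f(\alpha)\ge\alpha^sf(1)\ge\alpha^s(1-\alpha)$. Hence $1-\gamma\ge\alpha^{s-1}\ge1-(s-1)(1-\alpha)$.

(b) Let $H(\beta)=\beta-f(\beta)$, a polynomial of degree at most $s$. Since $\eta\le(1-\gamma)\alpha$, (5) gives

$$|H|\le\alpha\text{ on }[0,1],\qquad H(0)\le0,\qquad H(\alpha)\ge\gamma\alpha.$$

We use Markov's inequality for polynomials [BE95, Section 5.1]: if a polynomial of degree at most $d$ is bounded in absolute value by $M$ on an interval of length $\ell$, then its derivative is bounded there by $2d^2M/\ell$. Some point of $[0,\alpha]$ has $H'\ge\gamma$, so $\gamma\le2s^2\alpha$.

(c) Put $x=s\alpha$. The claim is immediate if $x>e^{-4}$, so assume $x\le e^{-4}$. Let $d=\lceil2\ln(1/x)\rceil$ and $t=d/s$. Then $\alpha\le te^{-4}$.

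For complex $z$ with $|z|=t$, let $D=|z|+|1-z|\in[1,1+2t]$. Since $c_k\ge0$, (5) and (6) give

$$|f(z)|\le D^sf(t/D)\le e^{2d}(t+\alpha).$$

Thus $|H(z)|\le3te^{2d}$ on this circle. By Cauchy's estimate, the $k$-th Taylor coefficient of $H$ at $0$ is at most $3te^{2d}t^{-k}$ in absolute value.

Let $\tilde H$ be the Taylor polynomial of $H$ of degree $d$. On $[0,te^{-4}]$,

$$|H-\tilde H|\le3te^{2d}\sum_{k>d}e^{-4k}\le te^{-2d}=\frac{\alpha d e^{-2d}}x\le\frac{\alpha e^{-d}}x\le\alpha x.$$

So $|\tilde H|\le2\alpha$ on this interval, and $\tilde H(\alpha)-\tilde H(0)\ge(\gamma-x)\alpha$. Markov's inequality and $d\le\frac94\ln(1/x)$ give

$$\gamma\le x+4e^4dx\le500\,x\ln(1/x).$$

Since $\ln(1/x)\le x^{-1/2}$, it follows that $x\ge(\gamma/500)^2$. Hence $\ln(1/x)\le2\ln(500/\gamma)$. Substituting this into the last display proves (c).

(d) Let $\delta=24\eta\le\sigma^2$, and put

$$\beta_2=\alpha+\delta,\qquad\omega=\sqrt{\alpha\beta_2}+\sqrt{(1-\alpha)(1-\beta_2)}\le1,\qquad\beta_1=\frac{\sqrt{\alpha\beta_2}}\omega.$$

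Applying the Cauchy–Schwarz inequality to (6) and then using (5), we get

$$\omega^sf(\beta_1)\le\sqrt{f(\alpha)f(\beta_2)}\le5\eta.$$

As $\delta\le\alpha$, we have $\beta_1\ge\alpha\sqrt{1+\delta/\alpha}\ge\alpha+\delta/3$, so $f(\beta_1)\ge8\eta$. Therefore $s(1-\omega)\ge1-\omega^s\ge3/8$. Finally,

$$1-\omega=\tfrac12\big(\sqrt{\beta_2}-\sqrt\alpha\big)^2+\tfrac12\big(\sqrt{1-\alpha}-\sqrt{1-\beta_2}\big)^2\le\frac{\delta^2}{2\sigma^2},$$

which proves (d). ∎

*Proof of Theorem 5.1.* For part 1, take $\beta=1$. Fairness forces $f(1)\ge1-\alpha$, so the welfare is at most $\alpha=\lambda V(p^{\mathrm{Opt}})$.

If $\eta=0$, then (5) requires $f(\alpha)=0$ and $f(\beta)>0$ for $\beta\in(\alpha,1)$. The second condition means that some finite sample sequence leads to the output $z_0$ with positive probability. That sequence also has positive probability when the parameter is $\alpha$, which contradicts the first condition.

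For part 2, every run makes at least one call, so we may assume $\kappa\ge8$. Let $N$ be the number of samples, and let $\mathrm{kl}$ denote the binary relative entropy. The change-of-measure inequality [KCG16, Lemma 1], applied to the event that the output is $z_0$, states that

$$\mathbb E_\alpha[N]\cdot\mathrm{kl}(\alpha,\beta)\ge\mathrm{kl}(f(\alpha),f(\beta))\qquad\text{for }\beta\in(0,1).$$

Take $\beta=\alpha+4\eta$. Since $4\eta\le(1-\alpha)/2$,

$$\mathrm{kl}(\alpha,\beta)\le\frac{(\beta-\alpha)^2}{\beta(1-\beta)}\le\frac{32\eta^2}{\sigma^2}.$$

By (5), $f(\alpha)\le\eta$ and $f(\beta)\ge4\eta$. Hence

$$\mathrm{kl}(f(\alpha),f(\beta))\ge\big(\sqrt{f(\beta)}-\sqrt{f(\alpha)}\big)^2\ge\eta,$$

and so $\mathbb E_\alpha[N]\ge\kappa/32$.

For part 3, we always have $s\ge1$, because $f(1)>0$ and $z_0$ can only be obtained by sampling. This settles $\kappa\le1$. For $\kappa>1$, Lemma 5.2(a) gives $s\ge2$, and three ranges remain:

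- If $1<\kappa<2$, then (a), (b) and (c) together give $s=\Omega(\Phi)$.
- If $2\le\kappa<24$, then $\gamma\ge1/2$, so (a) and (c) give $s=\Omega(\frac1\alpha+\frac1{1-\alpha})=\Omega(1/\sigma^2)=\Omega(\sigma^2/\eta^2)$.
- If $\kappa\ge24$, then (d) applies. ∎
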